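\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{Q\text{-CVaR}}

\title{A Short Proof of the Equilibrium Characterization\\ for Distributionally Robust Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Nash's model of a finite game the payoffs are given, in Harsanyi's their distribution is given, and in that of Aghassi and Bertsimas only a set containing them is given. In 2015, Loizou studied players who know the support, the mean and a bound on the mean absolute deviation of the payoffs, and who minimize their worst case Conditional Value at Risk. His main theorem identifies the equilibria with a projection of the solution set of an explicit multi-linear system. Its proof uses Sion's minimax theorem over probability measures, strong duality for moment problems, and the duals of three linear programs.

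This paper proves the same theorem, with the same system, from a pointwise inequality, a two-point distribution and the dual of one linear program. Neither Sion's theorem nor moment duality is needed.
\end{abstract}

\section{Introduction}

Models of finite games differ in what the players know about the payoffs. Nash \cite{Nash} lets them know the payoff matrix, and Harsanyi \cite{Harsanyi} a prior distribution on it. In 2006, Aghassi and Bertsimas \cite{AB} replaced the prior by an uncertainty set. For bounded polyhedral sets they used linear programming duality to describe the equilibria by a multi-linear system.

In 2015, Loizou obtained such a description for risk averse players who face a set of possible distributions (\cite[Theorem 4.2.1]{L15}, restated as \cite[Theorem 4.1]{L16}). The proof in \cite{L15} is a chain of reformulations. Sion's theorem exchanges the supremum over distributions with the minimum that defines Conditional Value at Risk (CVaR). Strong duality for moment problems then gives a semi-infinite program. Its two semi-infinite constraints are dualized separately, and the resulting linear program is dualized once more.

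More recently, Zhen, Kuhn and Wiesemann \cite{ZKW} showed that abstract moment duality can be avoided for worst case \emph{expectations}. Discrete distributions give lower bounds, majorants give upper bounds, and finite convex duality closes the gap. This is the closest earlier method, and we follow the same principle. Substituting their theorem for moment duality in Loizou's proof would still leave the minimax exchange and the dualization of the best response problem. The link between worst case CVaR and uncertainty sets, which appears in Corollary \ref{cor}, is also a known one; see Natarajan, Pachamanova and Sim \cite{NPS}. Gangwani and Sinha \cite{GS} derive multi-linear complementarity systems for CVaR games based on finitely many payoff samples, which is a different model from the one considered here.

The simplification in this paper comes from bounding the CVaR itself. An atom of mass $\eps$ bounds the CVaR at level $\eps$ from below, whatever the threshold in its definition, so there is no minimum to exchange with a supremum. If the remaining mass sits at one point, the prescribed mean determines that point. The search over distributions thus becomes a linear program for the position of a single atom, and its multipliers supply the matching upper bound by substitution.

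\subsection{Structure and Contributions of the Paper}
\begin{itemize}
\item Section 2 recalls the model and states linear programming duality, the only result that we quote without proof.
\item Section 3 contains the contribution, a proof of Loizou's theorem in four short steps. It closes with a corollary and an example, which the proof does not use.
\item Section 4 summarizes what has been removed from the original argument.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item $e$ is a vector of ones, and $[t]^+=\max\{t,0\}$.
\item Inequalities and absolute values of vectors are taken componentwise.
\item $S_a=\{u\in\R^a: u\ge0,\ e^\top u=1\}$. In particular $S_1=\{1\}$.
\item A payoff matrix is identified with the vector $p$ of its entries, and $\tilde p$ is a random such vector.
\end{itemize}

\section{Mathematical Background}

\subsection{Linear Programming}

\begin{thm}[Linear Programming Duality, {\cite[Section 7.4]{Sch}}]\label{lp}
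If the problem $\max\{c^\top w: Mw\le d\}$ is feasible and bounded above, then it has an optimal solution $w^*$, and there is a vector of multipliers $v\ge0$ with $M^\top v=c$ and $d^\top v=c^\top w^*$.
\end{thm}

\subsection{Conditional Value at Risk}

As in \cite{L15}, the CVaR of a bounded loss $L$ under a distribution $Q$, at level $\eps\in(0,1]$, is defined by the formula of Rockafellar and Uryasev \cite{RU}:
\begin{equation}\label{cvar}
\CVaR_\eps(L)=\min_{\zeta\in\R}\Big\{\zeta+\frac1\eps\,\E_Q[L-\zeta]^+\Big\}.
\end{equation}

\subsection{Distributionally Robust Games}

There are $N$ players and no private information. Player $i$ has $a_i$ actions, where $1<a_i<\infty$, and a risk level $\eps_i\in(0,1]$. A payoff matrix has $n=N\prod_k a_k$ entries. Under mixed strategies $x^k\in S_{a_k}$ the expected payoff of player $i$ is
\[
\sum_{j_1,\dots,j_N}p^i_{(j_1,\dots,j_N)}\prod_{k=1}^N x^k_{j_k}=p^\top Y^i(x^{-i})\,x^i .
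\]
This identity defines the $n\times a_i$ matrix $Y^i(x^{-i})$, which is multi-linear in the strategies $x^{-i}$ of the other players.

Let $W\in\R^{r\times n}$ and $h\in\R^r$ be such that $\mathcal U=\{p:Wp\le h\}$ is bounded, and let $m\in\mathcal U$ and $s\ge0$. The ambiguity set is
\begin{equation}\label{amb}
\mathcal F=\big\{Q:\ Q[\tilde p\in\mathcal U]=1,\quad \E_Q[\tilde p]=m,\quad \E_Q\|\tilde p-m\|_1\le s\big\}.
\end{equation}
For $y\in\R^n$ we write the worst case CVaR of the loss $-y^\top\tilde p$ as
\[
R_\eps(y)=\sup_{Q\in\mathcal F}\ \CVaR_\eps(-y^\top\tilde p).
\]

\begin{defn}[Equilibrium, from \cite{L15}]
A profile $(x^1,\dots,x^N)$ is an \emph{equilibrium} if, for every $i$, the strategy $x^i$ minimizes $u\mapsto R_{\eps_i}\big(Y^i(x^{-i})u\big)$ over $S_{a_i}$.
\end{defn}

\section{The New Proof}

\subsection{Computing Equilibria of Distributionally Robust Games}

We write out the system of \cite{L15} for one player, dropping the player's index and sorting the constraints into two blocks. Put $\sigma=(1-\eps)/\eps$, so that $1/\eps=1+\sigma$.

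For $y\in\R^n$ and $\rho\in\R$, the block $A(y,\rho)$ has unknowns $\alpha,\zeta,\gamma\in\R$, $\beta,\lambda,\kappa,\delta,\nu\in\R^n$ and $\xi,\theta\in\R^r$:
\begin{equation}\tag{A}
\begin{gathered}
\zeta+\tfrac1\eps\big(\alpha+m^\top\beta+s\gamma\big)=\rho,\qquad \gamma\ge0,\\[2pt]
\begin{array}{l@{\qquad\quad}l}
\alpha+m^\top(\kappa-\lambda)+h^\top\xi\ge0, & \alpha+\zeta+m^\top(\nu-\delta)+h^\top\theta\ge0,\\
\beta=\kappa-\lambda+W^\top\xi, & \beta+y=\nu-\delta+W^\top\theta,\\
\lambda+\kappa\le\gamma e, & \delta+\nu\le\gamma e,\\
\lambda,\kappa\ge0,\quad \xi\le0, & \delta,\nu\ge0,\quad \theta\le0.
\end{array}
\end{gathered}
\end{equation}
For a matrix $Y$ with $n$ rows, the block $B(Y,\rho)$ has unknowns $\tau,f,\phi,g\in\R^n$:
\begin{equation}\tag{B}
\begin{array}{l@{\qquad\quad}l}
-\tau-f=m/\eps, & -e^\top g-e^\top\phi\le s/\eps,\\
-\tau+\phi\le\sigma m, & \tau+\phi\le-\sigma m,\\
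-f+g\le m, & f+g\le-m,\\
W\tau\ge-\sigma h, & Wf\ge-h,\\
\rho e\le Y^\top f, & \phi,g\le0.
\end{array}
\end{equation}

\begin{thm}[Characterization of Equilibria, Loizou \cite{L15}]\label{main}
For the game with ambiguity set \eqref{amb}, Conditions 1 and 2 are equivalent.

\smallskip\noindent\textbf{Condition 1.} The profile $(x^1,\dots,x^N)$ is an equilibrium.

\smallskip\noindent\textbf{Condition 2.} For every $i$ we have $x^i\ge0$ and $e^\top x^i=1$, and there is $\rho_i\in\R$ such that the system formed by
\[
A\big(Y^i(x^{-i})x^i,\rho_i\big)\quad\text{and}\quad B\big(Y^i(x^{-i}),\rho_i\big),\qquad\text{with }\eps=\eps_i,
\]
has a solution.
\end{thm}

\begin{proof}
In Steps 1--3 we fix $\eps\in(0,1]$, write $R=R_\eps$, and let $Y$ be any real $n\times a$ matrix with $a\ge1$.

\medskip\noindent\textbf{Step 1.} \emph{If $A(y,\rho)$ is solvable, then $R(y)\le\rho$.}

Let $p\in\mathcal U$. The left column of (A) gives $\xi^\top Wp\ge\xi^\top h$ and $|\kappa-\lambda|\le\gamma e$, and hence
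\[
\psi(p):=\alpha+\beta^\top p+\gamma\|p-m\|_1\ \ge\ \alpha+m^\top(\kappa-\lambda)+h^\top\xi\ \ge\ 0 .
\]
The right column has the same form with $(\alpha+\zeta,\beta+y)$ in place of $(\alpha,\beta)$, so it gives $\psi(p)+\zeta+y^\top p\ge0$. Thus $\psi(p)\ge[-y^\top p-\zeta]^+$, and for every $Q\in\mathcal F$,
\[
\CVaR_\eps(-y^\top\tilde p)\le\zeta+\tfrac1\eps\E_Q[\psi(\tilde p)]\le\zeta+\tfrac1\eps\big(\alpha+m^\top\beta+s\gamma\big)=\rho .
\]

\medskip\noindent\textbf{Step 2.} \emph{If $B(Y,\rho)$ is solvable, then $R(Yv)\ge\rho$ for all $v\in S_a$.}

Put $b=h-Wm\ge0$ and
\begin{equation}\label{Z}
Z_\eps=\{z\in\R^n:\ -\sigma b\le Wz\le b,\quad 2\|z\|_1\le s/\eps\}.
\end{equation}
The equation in (B) says that $f=-m-z$ and $\tau=z-\sigma m$ for some $z$. The second and third rows then read $\phi,g\le-|z|$, so we may take $\phi=g=-|z|$. What remains is
\begin{equation}\label{B}
B(Y,\rho)\text{ is solvable}\iff \rho e\le-Y^\top(m+z)\ \text{ for some }z\in Z_\eps .
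\end{equation}

Each $z\in Z_\eps$ yields a $Q\in\mathcal F$ with $Q[\tilde p=m+z]\ge\eps$. If $\eps<1$, place mass $\eps$ at $m+z$ and mass $1-\eps$ at $m-z/\sigma$. Both points lie in $\mathcal U$, the mean is $m$, and $\E_Q\|\tilde p-m\|_1=2\eps\|z\|_1\le s$. If $\eps=1$, then $Wz\ge0$, so the bounded set $\mathcal U$ contains $m-tz$ for all $t\ge0$. This forces $z=0$, and we take the point mass at $m$.

For this $Q$, any $y\in\R^n$ and any $\zeta\in\R$, the atom at $m+z$ gives
\[
\zeta+\tfrac1\eps\E_Q[-y^\top\tilde p-\zeta]^+\ \ge\ \zeta+[-y^\top(m+z)-\zeta]^+\ \ge\ -y^\top(m+z).
\]
By \eqref{cvar}, therefore,
\begin{equation}\label{low}
R(y)\ge-y^\top(m+z)\qquad\text{for all }y\in\R^n,\ z\in Z_\eps .
\end{equation}
Taking $y=Yv$ and $z$ as in \eqref{B} gives $R(Yv)\ge\rho\,e^\top v=\rho$.

\medskip\noindent\textbf{Step 3.} \emph{There are $u\in S_a$ and $\rho\in\R$ such that $A(Yu,\rho)$ and $B(Y,\rho)$ are both solvable.}

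Maximize $\rho$ subject to the right side of \eqref{B}. This is the following linear program in $(\rho,z,t)\in\R\times\R^n\times\R^n$, where the nonnegative multipliers are named in brackets:
\[
\begin{array}{l@{\quad}rl@{\qquad}rl}
\max\ \rho\ \text{ subject to} & \rho e+Y^\top z\le-Y^\top m & [u], & e^\top t\le s/\eps & [\gamma],\\
& Wz\le b & [-\theta], & -Wz\le\sigma b & [-\xi],\\
& 2z-t\le0 & [\delta], & -2z-t\le0 & [\nu].
\end{array}
\]
It is feasible with $z=t=0$, and it is bounded above because $Z_\eps$ is bounded. Let $\rho$ be its maximum, so that $B(Y,\rho)$ is solvable. Theorem \ref{lp} gives $u,\gamma,\delta,\nu\ge0$ and $\theta,\xi\le0$ such that, with $y=Yu$,
\begin{gather}
e^\top u=1,\qquad \delta+\nu=\gamma e,\qquad y=2(\nu-\delta)+W^\top(\theta-\xi),\label{d1}\\
\rho=-m^\top y-b^\top\theta-\sigma b^\top\xi+s\gamma/\eps .\label{d2}
\end{gather}
Set $\lambda=\nu$, $\kappa=\delta$ and $\beta=\delta-\nu+W^\top\xi$. Choose $\alpha$, and then $\zeta$, so that the top inequality in each column of (A) is an equality. By \eqref{d1}, both columns of (A) now hold. In each column, the first two relations combine to give
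\[
\alpha+m^\top\beta=-b^\top\xi,\qquad \alpha+\zeta+m^\top(\beta+y)=-b^\top\theta .
\]
Add $\sigma$ times the first identity to the second. Since $1+\sigma=1/\eps$, we get
\[
\zeta+\tfrac1\eps(\alpha+m^\top\beta)=-m^\top y-b^\top\theta-\sigma b^\top\xi=\rho-s\gamma/\eps
\]
by \eqref{d2}. This is the remaining equation of (A).

\medskip\noindent\textbf{Step 4.} \emph{The two conditions are equivalent.}

If $u\in S_a$ and both $A(Yu,\rho)$ and $B(Y,\rho)$ are solvable, then Steps 1 and 2 give $R(Yu)\le\rho\le R(Yv)$ for all $v\in S_a$. That is,
\begin{equation}\label{val}
\rho=R(Yu)=\min_{v\in S_a}R(Yv).
\end{equation}
With $\eps=\eps_i$, $Y=Y^i(x^{-i})$ and $u=x^i$, this shows that Condition 2 implies Condition 1.

Conversely, assume Condition 1 and fix $i$. Take $\eps=\eps_i$ and $Y=Y^i(x^{-i})$, and put $\rho_i=R(Yx^i)=\min_{v\in S_{a_i}}R(Yv)$. Apply Step 3 to the matrix $Y$, and also to the one-column matrix $Yx^i$. By \eqref{val}, the number $\rho$ obtained is $\rho_i$ both times. The first application solves $B(Y,\rho_i)$. In the second $u=1$, so it solves $A(Yx^i,\rho_i)$. The two blocks have no unknown in common, so Condition 2 holds.
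\end{proof}

\begin{rem}[The hypotheses]
The conditions $m\in\mathcal U$ and $s\ge0$ say exactly that $\mathcal F$ is nonempty, and they are standing assumptions in \cite[Section 4.3 and Appendix]{L15}. No interior point was used. The proof covers $s=0$, a mean on the boundary of $\mathcal U$, and supports of lower dimension.
\end{rem}

\subsection{Analysing the Ambiguity Set}

The proof shows that $\mathcal F$ affects a player only through the polytope \eqref{Z}.

\begin{cor}[Reduction to a Robust Game]\label{cor}
For all $y\in\R^n$,
\[
R_\eps(y)=-\min_{z\in Z_\eps}\,(m+z)^\top y .
\]
Hence the equilibria are those of the robust game in which player $i$ maximizes the worst case expected payoff over the uncertainty set $m+Z_{\eps_i}$.
\end{cor}

\begin{proof}
Apply Step 3 to the one-column matrix $y$. By Step 1 and \eqref{B}, $R_\eps(y)\le\rho\le-(m+z)^\top y$ for some $z\in Z_\eps$. The reverse inequality is \eqref{low}.
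\end{proof}

If $\eps=1$, or $s=0$, or $\mathcal U$ is a single point, then $Z_\eps=\{0\}$. The three reductions to the Nash game with payoff matrix $m$ in \cite[Section 4.3]{L15} follow at once.

\subsection{A Concrete Example}

In the Free Rider Game of \cite{AB,L15}, each of two players may contribute at cost $\tilde c$, and both gain $1$ if anyone contributes. Take the data of \cite[Section 5.2.2]{L15}: the cost lies in $[1/4,5/8]$, its mean is $7/16$, and $s=2$.

Four payoff entries equal $1-\tilde c$ and the others are constant. The norm constraint in \eqref{Z} is therefore slack, since $2\cdot4\cdot\frac3{16}<2$, and $m+Z_\eps$ corresponds to the costs with $|c-\frac7{16}|\le\frac3{16}\min\{1,\sigma\}$. By Corollary \ref{cor}, player $i$ acts as if the cost were known to be
\[
c_i=\frac7{16}+\frac3{16}\min\Big\{1,\frac{1-\eps_i}{\eps_i}\Big\}.
\]
Contributing pays $1-c_i$, while abstaining pays the probability that the opponent contributes. The equilibrium probabilities of contributing are thus $(1,0)$, $(0,1)$ and $(1-c_2,1-c_1)$.

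In particular, the profile $(9/16,9/16)$, reported numerically in \cite[Section 5.2.2]{L15} for all the risk levels tested, is an equilibrium only when $\eps_1=\eps_2=1$. This correction concerns that experiment and does not affect the theorem.

\section{Conclusions}

Loizou's system consists of two certificates. Block (A) describes a majorant of the excess loss, which bounds the risk of the chosen strategy from above. Block (B) describes a two-point distribution, which bounds the risk of every strategy from below. Both bounds follow directly from the definition of CVaR. One linear program, used for a matrix and for a single column, shows that they meet exactly at the best responses. This removes the minimax theorem over measures, the duality theory of moments and the semi-infinite program from the original proof, and it replaces three explicit linear programming duals by one.

\end{document}
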